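\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Wt}{\widetilde W_1}
\allowdisplaybreaks

\title{Flowtree Is Logarithmic in the Query Size Alone,\\ and No Other Tree Does Better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flowtree is a fast estimator of the Wasserstein-$1$ distance, proposed for nearest neighbor search by Backurs, Dong, Indyk, Razenshteyn and Wagner. They proved an $O(\log^2 s)$ approximation factor for uniform distributions on $s$ points. Chen, Jayaram, Levi and Waingarten lowered it to $\log s\cdot\mathrm{poly}(\log\log s)$.

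We prove a factor of $O(\log q)$, where $q\le s$ is the support size of the query alone. The bound holds in expectation and for arbitrary masses. It does not depend on the dimension, the coordinate range, or the number and support sizes of the dataset distributions. We also prove that it is optimal in two senses. The quadtree loses $\Omega(\log q)$ already on the line, however ties are broken. In the plane, with random or worst-case tie-breaking, the same loss is incurred by every distribution over trees.
\end{abstract}

\section{Introduction}

Let $X\subset\R^d$ be finite, and let $\mu,\nu$ be distributions on $X$. A \emph{flow} from $\mu$ to $\nu$ is a distribution $\tau$ on $X\times X$ with these two marginals. The Wasserstein-$1$ distance is the cost of the cheapest flow,
\[
 W_1(\mu,\nu)=\min_\tau\sum_{x,y\in X}\tau(x,y)\norm{x-y}.
\]
It is a standard way to compare images~\cite{RTG} and documents~\cite{KSKW}. In nearest neighbor search we hold a dataset $\mu_1,\ldots,\mu_n$, receive a query $\nu$, and look for the $\mu_i$ closest to $\nu$. An answer is \emph{$c$-approximate} if its distance from $\nu$ is at most $c$ times the minimum. Throughout, $s$ bounds the support sizes of all the distributions, and $q$ bounds that of the query, with $2\le q\le s$.

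Backurs et al.~\cite{BDIRW} rank the dataset by an estimate called \emph{Flowtree}. A single random quadtree is built on $X$ in advance. Two distributions are compared by routing one to the other greedily in the tree, and then pricing this flow by the true distances. Each comparison takes time $O(s(d+\log(d\Phi)))$, where $\Phi$ is the coordinate range. This paper determines the approximation factor of Flowtree up to a constant, and shows that changing the tree cannot improve it.

\subsection{Prior work}

Trees were applied to $W_1$ by Charikar~\cite{Cha} and by Indyk and Thaper~\cite{IT}, and in high dimension by Andoni, Indyk and Krauthgamer~\cite{AIK}. For Flowtree, Theorems 3.4 and 3.5 of~\cite{BDIRW} give the factor $O(\log s\cdot\log(d\Phi))$ for general masses, and $O(\log^2s)$ when the masses of each distribution are multiples of $1/s'$ for some $s'\le s$.

The closest work to ours is by Chen, Jayaram, Levi and Waingarten~\cite{CJLW}. They prove that Flowtree approximates the distance between two multisets of size $s$ within $\widetilde O(\log s)=\log s\cdot\mathrm{poly}(\log\log s)$, with probability $0.9$. Their analysis is for a version of the quadtree that samples coordinates of a Hamming cube. Jayaram, Waingarten and Zhang~\cite{JWZ} build on it to obtain the factor $\widetilde O(\log s)$ with query time sublinear in $n$. Teshigawara et al.~\cite{TOKN} replace the quadtree by a kd-tree and report better accuracy in experiments, with a guarantee that depends on $d$. A different approach runs a transshipment solver on a spanner of the two supports (see the discussion in~\cite{AZ}). It reaches smaller factors at the price of time superlinear in $s$, and our lower bounds do not concern it.

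Embedding $W_1$ into $\ell_1$ requires logarithmic distortion over the Hamming cube~\cite{KN} and, by a recent theorem of Gartland and Ostrovskii~\cite{GO} that improves~\cite{NS}, over the planar grid. These results limit estimators that report the cost of a flow in a tree metric. They do not apply to Flowtree, which never pays tree distances.

\subsection{Our results}

\paragraph{Upper bounds.}
We show that Flowtree returns an $O(\log q)$-approximate nearest neighbor (Theorem~\ref{thm:upper}). When $q=s$, this removes the $\log\log s$ factors of~\cite{CJLW}, for the original shifted quadtree and with no assumption on the masses. When $q\ll s$, as with a short query against long documents, the gain is unbounded. A main point of~\cite{BDIRW} is that the factor does not grow with the number of dataset distributions. Our theorem shows that it does not grow with their support sizes either.

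We also prove an instance-wise bound of $O(1+H)$, where $H$ is the entropy of the way an optimal flow spreads its cost (Theorem~\ref{thm:entropy}). This can be constant even when both supports are large.

\paragraph{Lower bounds.}
We give an instance on the line on which Flowtree loses $\Omega(\log q)$ with probability one (Theorem~\ref{thm:line}). We then allow any random tree on $X$, of any depth and degree, and show that the loss persists in the plane (Theorem~\ref{thm:all}). This covers kd-trees, clustering trees and space-filling orders built from the ground set.

\paragraph{Techniques.}
From~\cite{CJLW} we take the idea of analyzing the flow through data-dependent edge lengths, and of charging each pair in an optimal flow for the average radii of the cells that separate it. Our new ingredient is an inequality for a random cube (Lemma~\ref{lem:cube}): its expected average radius, divided by its side, is at most a constant times the expected increase of its log-mass under doubling. The sum over scales then telescopes, in the manner of Fakcharoenphol, Rao and Talwar~\cite{FRT}. To remove the dependence on the dataset we define the lengths from the query only. Here we use an observation from~\cite{JWZ}, that adding one point to a non-empty cell affects such averages by only a constant factor.

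The lower bounds use a Cantor set and its translate by one unit. For general trees the Cantor set is random. The main step shows that any balanced cut, however irregular, leaves a large surplus in two well-separated clusters with constant probability.

\section{Preliminaries: Quadtree and tree flows}\label{sec:prelim}

\paragraph{The quadtree.}
Like the proofs in~\cite{BDIRW,CJLW}, ours use the $\ell_1$ norm, which we denote by $\norm\cdot$. The Euclidean case is treated in Section~\ref{sec:upper}. Assume that $X\subset[0,\Phi]^d$ has minimum distance $1$ and diameter at most $\Phi$.\footnote{The diameter condition can be met by multiplying $\Phi$ by $d$, which adds $O(\log d)$ levels. Some such condition is needed: for $X=\{0,1\}^d$ and $\Phi=1$ the tree would be a star.}
Draw $\sigma$ uniformly from $[0,\Phi]^d$. The root is the cube $\sigma+[-\Phi,\Phi)^d$, which almost surely contains $X$. Below it are the non-empty half-open cells of the grids $\sigma+L\Z^d$, for $L\in\mathcal L=\{\Phi,\Phi/2,\Phi/4,\ldots\}$. Subdivision stops at cells that hold one point of $X$.

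\paragraph{Tree flows.}
Consider any rooted tree with leaf set $X$. We write $p(v)$ for the parent of a node $v$, and also use $v$ for the set of leaves below it. A node \emph{separates} $x$ and $y$ if it contains exactly one of them. Every flow puts mass at least $|\mu(v)-\nu(v)|$ on the pairs separated by $v$. A \emph{tree flow} is a flow that attains equality at every $v$. Hence, for every tree flow $f$, every flow $\tau$, and all lengths $a_v\ge0$,
\begin{equation}\label{eq:opt}
 \sum_{x,y}f(x,y)\sum_{v\text{ separates }x,y}a_v\ \le\ \sum_{x,y}\tau(x,y)\sum_{v\text{ separates }x,y}a_v .
\end{equation}
One obtains a tree flow by working upward from the leaves, matching as much mass as possible at each node and sending the rest to the parent. The choice of what to match at a node is called \emph{tie-breaking}. It is left arbitrary in~\cite{BDIRW}.

\section{Flowtree}

Flowtree computes a tree flow $f$ and returns
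\[
 \Wt(\mu,\nu)=\sum_{x,y}f(x,y)\norm{x-y}\ \ge\ W_1(\mu,\nu).
\]
It answers a query with the dataset distribution that has the smallest estimate. We state our bounds here and prove them in the appendix. The algorithm and its running time are those of~\cite{BDIRW}, so we report no new experiments.

\subsection{Upper bounds}\label{sec:upper}

Both upper bounds hold even if an adversary picks the tree flow after seeing the tree.

\begin{theorem}[Flowtree upper bound]\label{thm:upper}
Let $\nu$ be supported on at most $q$ points of $X$, and let $\mu$ be any distribution on $X$. Then
\[
 \E\,\Wt(\mu,\nu)\le\bigl(63\ln(q+1)+3\bigr)\,W_1(\mu,\nu).
\]
In particular, on any dataset, Flowtree answers the query $\nu$ with an $O(\log q)$-approximate nearest neighbor with probability at least $0.99$.
\end{theorem}

A bound in expectation extends to $k$ nearest neighbors with no dependence on $k$. Indeed, the total true distance of the $k$ reported distributions is at most the total estimate of the $k$ true nearest ones. Its expectation is therefore within $O(\log q)$ of the optimum.

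The next bound does not refer to support sizes.

\begin{theorem}[Flowtree entropy bound]\label{thm:entropy}
Let $\tau$ be an optimal flow between distinct distributions $\mu,\nu$. Let $H$ be the entropy, in nats, of the distribution $\pi(x,y)=\tau(x,y)\norm{x-y}/W_1(\mu,\nu)$. Then
\[
 \E\,\Wt(\mu,\nu)\le(42H+32)\,W_1(\mu,\nu).
\]
\end{theorem}

\paragraph{Euclidean ground distance.}
By~\cite{FLM}, there is a linear map $M:\R^d\to\R^{O(d)}$ with $\norm z_2\le\norm{Mz}_1\le2\norm z_2$ for all $z$. Build the quadtree on $MX$, and price the flow by Euclidean distances in $X$. Both theorems then hold for the Euclidean $W_1$ with the constants doubled, and the asymptotic time per comparison is unchanged.

\subsection{Lower bounds}

In the following instances all three distributions have at most $q$ atoms, so the bounds are also $\Omega(\log s)$. The first shows that the logarithm is not caused by high dimension, uneven masses or poor tie-breaking.

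\begin{theorem}[Flowtree lower bound on the line]\label{thm:line}
For every $q=8^h$ with integer $h\ge1$, there are a set $X=\{0,\ldots,\Phi\}$, a dataset $\mu_1,\mu_2$ and a query $\nu$, each uniform on $q$ points, with the following property. With probability one, under every tie-breaking, Flowtree returns $\mu_2$, although
\[
 W_1(\mu_2,\nu)=\tfrac1{12}\log_2q\cdot W_1(\mu_1,\nu).
\]
\end{theorem}

On the line, a path is a better tree than the quadtree. In the plane there is no asymptotically better tree. Such a statement must restrict tie-breaking, since on a star an optimal flow is itself a tree flow. When all masses are multiples of $1/q$, view the two distributions as $q$ red and $q$ blue tokens. \emph{Random tie-breaking} chooses, at each node, a uniformly random maximum matching between the unmatched red and blue tokens there. A lower bound for this rule is also one for worst-case tie-breaking.

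\begin{theorem}[Lower bound for every tree]\label{thm:all}
For infinitely many $q$, the following holds for $X=\{0,\ldots,q^2\}^2$ with either the $\ell_1$ or the Euclidean distance. For every distribution over rooted trees with leaf set $X$, there are a dataset $\mu_1,\mu_2$ and a query $\nu$, with all masses multiples of $1/q$, such that
\[
 W_1(\mu_1,\nu)\le1,\qquad W_1(\mu_2,\nu)=\Omega(\log q),
\]
and Flowtree on the random tree, with random tie-breaking, returns $\mu_2$ with probability $1-o(1)$.
\end{theorem}

The tree may depend on $X$ in any way but, as in~\cite{BDIRW}, not on the distributions. We have not tried to optimize the constant, which is very small.

\appendix
\section{Proofs}

\subsection{Average Radii of Random Cells}

Let $w$ be a finitely supported measure on $\R^d$, and let $x$ be a point with $w(x)>0$. The \emph{average radius} of a set $C\ni x$ is
\[
 \rho_{w,x}(C)=\frac1{w(C)}\sum_{z\in C}w(z)\norm{z-x}.
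\]
In this subsection we translate so that $x=0$, and write $\rho$ for $\rho_{w,0}$. Let $Q_d=I_1\times\cdots\times I_d$, where $I_i=[-U_i,1-U_i)$ and the $U_i$ are independent and uniform in $[0,1)$. The cell containing $0$ in a uniformly shifted grid of side $L$ is distributed as $LQ_d$.

\begin{lemma}\label{lem:cube}
For every $L>0$,
\[
 \frac{\E\,\rho(LQ_d)}L\le5\,\E\ln\frac{w(2LQ_d)}{w(LQ_d)} .
\]
\end{lemma}

\begin{proof}
Scale so that $L=1$. We first show that every finitely supported measure $\omega$ on $\R$ with $\omega(0)>0$ satisfies, for $I=I_1$,
\begin{equation}\label{eq:oned}
 \E\ln\sum_{z\in I}\omega(z)(5/4)^{|z|}\ \le\ \E\ln\omega(2I).
\end{equation}
Let $J=[-1,1]\supset I$. Let $r_J$ and $r_I$ be the $\omega$-averages of $|z|$ over $J$ and over $I$. For $z\in J$ we have $\Pr[z\notin I]=|z|$ and $\Pr[z\in2I\setminus I]=|z|/2$.

Put $\delta=1-\omega(I)/\omega(J)$, so that $\E\delta=r_J$. Since $(1-\delta)r_I\le r_J$ and $r_I\le1$, we have $r_I\le r_J+\delta$, and thus $\E r_I\le2r_J$. By convexity, $(5/4)^{|z|}\le1+|z|/4$ on $J$. Therefore the left side of~\eqref{eq:oned} is at most
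\[
 \E\ln\omega(I)+\E r_I/4\le\E\ln\omega(I)+r_J/2 .
\]
On the other hand, the inequality $\ln(a/a')\ge(a-a')/a$ gives
\[
 \E\ln\frac{\omega(2I)}{\omega(I)}\ge\E\ln\frac{\omega(2I\cap J)}{\omega(I)}\ge\E\,\frac{\omega((2I\setminus I)\cap J)}{\omega(J)}=\frac{r_J}2 .
\]
This proves~\eqref{eq:oned}.

We now apply it one coordinate at a time. For $0\le j\le d$ define
\[
 F_j=\E\ln\sum_zw(z)\prod_{i\le j}\mathbf1[z_i\in2I_i]\prod_{i>j}\mathbf1[z_i\in I_i](5/4)^{|z_i|}.
\]
Condition on all the intervals except $I_j$. Multiply $w$ by the factors with $i\ne j$, and project onto coordinate $j$. The resulting measure has an atom at $0$, so~\eqref{eq:oned} yields $F_{j-1}\le F_j$. Hence $F_0\le F_d=\E\ln w(2Q_d)$. By Jensen's inequality, $F_0\ge\E\ln w(Q_d)+\ln(5/4)\,\E\rho(Q_d)$. The lemma follows since $\ln(5/4)>1/5$.
\end{proof}

Conditioning on a cut between two points fixes one side of the cell. The next lemma sums over scales in that situation.

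\begin{lemma}\label{lem:scales}
Let $w$ be a probability measure. For $L\in\{L_0,2L_0,4L_0,\ldots,L_1\}$, let $J_L\ni0$ be fixed nested intervals, with $J_L$ of length $L$. Let $C_L=J_L\times LQ_{d-1}$. Then
\[
 \sum_L\frac{\E\,\rho(C_L)}L\le7\ln\frac1{w(0)} .
\]
\end{lemma}

\begin{proof}
Use the same $Q_{d-1}$ for every $L$, so that the sets $C_L$ are nested. Write $\rho=\rho'+\rho''$, where $\rho'$ is the contribution of the first coordinate.

Set $C_{L_0/2}=\{0\}$. A point $z\in C_L\setminus C_{L/2}$ has $|z_1|\le L$. Its contribution to $\sum_{L'}\rho'(C_{L'})/L'$ is thus at most $\sum_{L'\ge L}\frac{w(z)L}{w(C_L)L'}\le\frac{2w(z)}{w(C_L)}$. It follows that
\[
 \sum_L\frac{\rho'(C_L)}L\le2\sum_L\frac{w(C_L)-w(C_{L/2})}{w(C_L)}\le2\sum_L\ln\frac{w(C_L)}{w(C_{L/2})}\le2\ln\frac1{w(0)} .
\]
For $\rho''$, restrict $w$ to $J_L\times\R^{d-1}$, project onto the last $d-1$ coordinates, and apply Lemma~\ref{lem:cube}:
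\[
 \frac{\E\,\rho''(C_L)}L\le5\,\E\ln\frac{w(J_L\times2LQ_{d-1})}{w(C_L)} .
\]
The numerator is at most $w(C_{2L})$ if $L<L_1$, and at most $1$ if $L=L_1$. So these terms sum to at most $5\ln(1/w(0))$.
\end{proof}

For $x,y\in X$ and a distribution $w$ on $X$ with $w(x)>0$, define
\[
 D_w(x,y)=\sum_{v:\ x\in v,\ y\notin v}\bigl(\rho_{w,x}(v)+\rho_{w,x}(p(v))\bigr),
\]
where $v$ ranges over the nodes of the quadtree. This is a weighted form of the ``inspector payment'' of~\cite{CJLW}.

\begin{lemma}\label{lem:pair}
$\E\,D_w(x,y)\le\bigl(21\ln(1/w(x))+1\bigr)\norm{x-y}$.
\end{lemma}

\begin{proof}
Take $x=0$. For $L\in\mathcal L$, let $G_L$ be the grid cell of side $L$ that contains $0$. The root has average radius at most $\Phi$, so
\[
 D_w(0,y)\le\sum_{L}\mathbf1[y\notin G_L]\rho(G_L)+\sum_{L\le\Phi/2}\mathbf1[y\notin G_L]\rho(G_{2L})+\mathbf1[y\notin G_\Phi]\,\Phi .
\]
The last term has expectation at most $\norm y$. In the two sums, bound $\mathbf1[y\notin G_L]$ by the number of coordinates $i$ for which $y_i$ lies outside the $i$-th side of $G_L$. We estimate the contribution of one coordinate. By symmetry, let it be the first, and let $y_1>0$.

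The right endpoint $t$ of the first side of $G_L$ is uniform in $(0,L]$, and $y_1$ lies outside that side exactly when $t\le y_1$. Given $t$, the cell $G_L$ is distributed as $[t-L,t)\times LQ_{d-1}$. For $L\le\Phi/2$, the cell $G_{2L}$ is distributed as $J\times2LQ_{d-1}$, where $J$ is $[t-2L,t)$ or $[t-L,t+L)$ with equal probability. The expected contribution is therefore the integral over $t\in(0,y_1]$ of
\begin{multline*}
 \sum_{t\le L\le\Phi}\frac{\E\rho([t-L,t)\times LQ_{d-1})}L
 +\sum_{t\le L\le\Phi/2}\frac{\E\rho([t-2L,t)\times2LQ_{d-1})}{2L}\\
 +\sum_{t\le L\le\Phi/2}\frac{\E\rho([t-L,t+L)\times2LQ_{d-1})}{2L}.
\end{multline*}
For fixed $t$, the intervals in each of the three sums are nested and contain $0$. By Lemma~\ref{lem:scales}, the integral is at most $21y_1\ln(1/w(0))$. Summing over the coordinates completes the proof.
\end{proof}

\subsection{Flowtree Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
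Let $S$ be the support of $\nu$. Call a node \emph{live} if it meets $S$. For live $v$, let $c_v$ be the unweighted mean of $S\cap v$. For non-root $v$, set $a_v=\norm{c_v-c_{p(v)}}$ if $v$ is live, and $a_v=0$ otherwise. For $x\in X$, let $v(x)$ be the lowest live node containing $x$.

If $y\in S$, then the tree path from $x$ to $y$ passes through $v(x)$, and is live from there on. It ends at a leaf whose mean is $y$. By the triangle inequality,
\[
 \norm{x-y}\le R(x,y):=\norm{x-c_{v(x)}}+\sum_{v\text{ separates }x,y}a_v .
\]
Let $\tau$ be an optimal flow. The first term of $R$ depends only on $x$, so it has the same average under all flows from $\mu$ to $\nu$. Together with~\eqref{eq:opt}, this gives
\begin{equation}\label{eq:R}
 \Wt(\mu,\nu)\le\sum_{x,y}\tau(x,y)R(x,y).
\end{equation}

Fix $x\in X$ and $y\in S$. Let $w$ be uniform on $S$, and let $w'$ be uniform on $S\cup\{x\}$. For every $v\ni y$ we have $\norm{c_v-y}\le\rho_{w,y}(v)$. For every live $v\ni x$ we have
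\[
 \norm{c_v-x}\le\frac1{|S\cap v|}\sum_{z\in S\cap v}\norm{z-x}\le2\rho_{w',x}(v),
\]
because $|S\cap v|+1\le2|S\cap v|$. Thus the separating nodes that contain $y$ contribute at most $D_w(y,x)$ to $R(x,y)$. Each live separating node that contains $x$ contributes at most twice its term in $D_{w'}(x,y)$.

It remains to pay for $\norm{x-c_{v(x)}}$, which is zero if $x\in S$. If $x\notin S$, then $v(x)=p(u)$ for a node $u\ni x$ that is not live. We have $y\notin u$, and the term of $u$ in $D_{w'}(x,y)$ has not been used yet. Twice that term covers $\norm{x-c_{v(x)}}$. Altogether $R(x,y)\le2D_{w'}(x,y)+D_w(y,x)$, and Lemma~\ref{lem:pair} gives
\[
 \E R(x,y)\le3\bigl(21\ln(q+1)+1\bigr)\norm{x-y}.
\]
Substituting into~\eqref{eq:R} proves the first claim.

If $\mu'$ is the reported neighbor and $\mu^*$ is a true nearest neighbor, then $W_1(\mu',\nu)\le\Wt(\mu',\nu)\le\Wt(\mu^*,\nu)$. Markov's inequality for $\Wt(\mu^*,\nu)$ gives the second claim.
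\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $w$ be the average of the two marginals of $\pi$. When $w(v)>0$, let $c_v$ be the $w$-weighted mean of $v$, and for non-root $v$ set $a_v=\norm{c_v-c_{p(v)}}$. Set $a_v=0$ when $w(v)=0$.

If $w(z)=0$, then $\tau$ moves no mass to or from $z$. So $\mu(z)=\nu(z)$, and no tree flow moves mass to or from $z$ either. Hence every pair $x\ne y$ used by $\tau$ or by a tree flow has $w(x),w(y)>0$. For such a pair the triangle inequality gives
\[
 \norm{x-y}\le\sum_{v\text{ separates }x,y}a_v\le D_w(x,y)+D_w(y,x).
\]
Apply~\eqref{eq:opt} and Lemma~\ref{lem:pair}, and note that $w(x),w(y)\ge\pi(x,y)/2$. We obtain
\[
 \E\,\Wt(\mu,\nu)\le W_1(\mu,\nu)\sum_{x,y}\pi(x,y)\Bigl(42\ln\frac2{\pi(x,y)}+2\Bigr)\le(42H+32)\,W_1(\mu,\nu).\qedhere
\]
\end{proof}

\subsection{The Lower Bound on the Line}

Both lower bounds use the same wrong answer. Suppose that $\mu_2$ is obtained from $\nu$ by moving mass $1/q$ from a point $z$ to another point $z'$. All other leaves are balanced, so on any tree, a tree flow just moves this mass back. Comparing the means shows that no flow is cheaper. Thus
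\begin{equation}\label{eq:decoy}
 \Wt(\mu_2,\nu)=W_1(\mu_2,\nu)=\norm{z-z'}/q .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $\Phi=16^{h+1}$ and
\[
 P=\Bigl\{t(4^{h+1}+1)+\sum_{i=1}^h\epsilon_i4^i\ :\ t\in\{0,\ldots,4^h-1\},\ \epsilon\in\{0,1\}^h\Bigr\}.
\]
Then $|P|=q$. Let $\mu_1$ be uniform on $P$ and $\nu$ uniform on $P+1$, so that $W_1(\mu_1,\nu)=1$. Obtain $\mu_2$ by moving the rightmost atom of $\nu$ a distance $qh/4$ to the right. All the points lie in $X$. By~\eqref{eq:decoy}, both the distance and the estimate of $\mu_2$ equal $h/4=\frac1{12}\log_2q$. We show that $\Wt(\mu_1,\nu)\ge h/3$ whenever $\sigma\notin\Z$.

A \emph{$j$-block} is specified by fixing $t$ and $\epsilon_{j+1},\ldots,\epsilon_h$. It consists of the resulting $2^j$ points $x\in P$ and their translates $x+1$. Its diameter is less than $4^{j+1}/3$, and distinct $j$-blocks have disjoint convex hulls. Fix $0\le j<h$ and put $L=4^{j+1}$. Each $(j+1)$-block is the union of two $j$-blocks $B$ and $B+L$, which are at distance at least $2L/3$.

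Say that this $(j+1)$-block is \emph{hit} if some $g\in\sigma+L\Z$ lies in $(x,x+1)$ for some $x\in B\cap P$. In that case, consider the quadtree node $[g,g+L)$. It meets no other $(j+1)$-block. It contains $x+1$ but not $x$, and $x+L$ but not $x+L+1$. It splits no other pair $\{z,z+1\}$ with $z\in P$. The node is therefore balanced, and a tree flow matches all of its mass internally. Its intersection with $B$ has an excess $1/q$ of $\nu$-mass, which must be supplied from $B+L$. This costs at least $2L/(3q)$.

We have $4^{h+1}+1\equiv1\pmod L$ and $L\mid4^h$. So for each of the $2^{h-1}$ vectors $\epsilon$ with $\epsilon_{j+1}=0$, exactly $4^h/L$ values of $t$ put a grid point in $(x,x+1)$. The hull of $B$ contains at most one grid point. Hence exactly $q/(2L)$ blocks are hit, and together they cost at least $1/3$. Different values of $j$ charge different pairs of points, so the total cost is at least $h/3$.
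\end{proof}

\subsection{The Lower Bound for Every Tree}

\paragraph{Random clusters.}
Let $b=2^{15}$, $m=2b$ and $B_j=\{0,\ldots,b^j-1\}^2$. Fix a direction $e\in\{e_1,e_2\}$. A \emph{$0$-cluster} with anchor $t\in\Z^2$ consists of a red token at $t$ and a blue token at $t+e$. For $j\ge1$, a \emph{$j$-cluster} with anchor $t$ consists of $m$ independent $(j-1)$-clusters. Their anchors are $t+U_1,\ldots,t+U_m$, where the offsets $U_i$ are independent and uniform in $B_j$. A $j$-cluster has $m^j$ tokens of each color, all in $t+[0,2b^j)^2$. Tokens may share a location.

Fix an arbitrary set $A\subset\Z^2$. The \emph{surplus} $\phi^e_j(t)$ is the number of red tokens minus the number of blue tokens that a $j$-cluster with anchor $t$ has in $A$. Let $g_j(t)$ be the probability that a given red token of the cluster lies in $A$. Thus $g_0=\mathbf1_A$, and $g_j(t)=\E g_{j-1}(t+U)$ for $U$ uniform in $B_j$. Write $\partial_eF(t)=F(t)-F(t+e)$. The total variation distance between $U$ and $U+e$ is $b^{-j}$, so
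\begin{equation}\label{eq:mean}
 |\partial_eg_j(t)|\le b^{-j},\qquad\E\phi_j^e(t)=m^j\partial_eg_j(t),\qquad|\E\phi_j^e(t)|\le2^j .
\end{equation}
We need a surplus of order $2^j$ with constant probability, so we study the truncated moments
\[
 N_j^e(t)=\E\min\{\phi_j^e(t)^2/4^j,\,1\},\qquad N_j=N_j^{e_1}+N_j^{e_2}.
\]
The first lemma shows that the mean in~\eqref{eq:mean} cannot come only from rare large values.

\begin{lemma}\label{lem:trunc}
For all $j\ge0$, $e$ and $t$, we have $N_j^e(t)\ge2^{-12}\,b^{2j}(\partial_eg_j(t))^2$.
\end{lemma}

\begin{proof}
For $0\le\varepsilon\le1$, let $\Lambda_\varepsilon$ be the set of $z\in\mathbb C$ such that $|z-a|\le\varepsilon(1-a)$ for some $a\in[0,1]$, which we call a witness. This set lies in the unit disk. It is closed under multiplication, since
\[
 |zz'-aa'|\le|z-a|+a|z'-a'|\le\varepsilon(1-aa').
\]

We need one more closure property. Let $(Y,Z)$ be a finitely supported random pair, with $Y$ real, $\E Y=0$, $|Y|\le\eta$ and $Z\in\Lambda_\varepsilon$, where $\varepsilon+2\eta\le1$. We claim that
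\begin{equation}\label{eq:mix}
 \E[\exp(\ii Y)Z]\in\Lambda_{\varepsilon+2\eta}.
\end{equation}
Let $a$ be a witness for $Z$, and put $\bar a=\E[a\cos Y]\in[0,1]$. Both $\E[1-a]$ and $\E[1-\cos Y]$ are at most $1-\bar a$. Since $\E Y=0$,
\[
 \E[\exp(\ii Y)Z]-\bar a=\E[\exp(\ii Y)(Z-a)]+\ii\,\E[\sin Y-Y]-\ii\,\E[(1-a)\sin Y].
\]
Using $|\sin Y-Y|\le\eta(1-\cos Y)$, the three terms have modulus at most $\varepsilon(1-\bar a)$, $\eta(1-\bar a)$ and $\eta(1-\bar a)$. This proves~\eqref{eq:mix}.

Fix $\lambda=2^{-j}/8$. For $0\le\ell\le j$, let $M_\ell(t)=\E\phi^e_\ell(t)$ and $\chi_\ell(t)=\E\exp\bigl(\ii\lambda(\phi_\ell^e(t)-M_\ell(t))\bigr)$. Then $\chi_0=1$. For $\ell\ge1$ and $U$ uniform in $B_\ell$,
\[
 \chi_\ell(t)=\bigl(\E[\exp(\ii Y)\chi_{\ell-1}(t+U)]\bigr)^m,\qquad Y=\lambda\bigl(M_{\ell-1}(t+U)-\E M_{\ell-1}(t+U)\bigr).
\]
By~\eqref{eq:mean}, $|Y|\le\lambda2^\ell$. The two closure properties show, by induction, that $\chi_\ell(t)\in\Lambda_{4\lambda2^\ell}$ for all $t$. In particular $\chi_j(t)\in\Lambda_{1/2}$. Let $a$ be a witness for it.

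Write $\phi=\phi_j^e(t)$ and $\theta=\lambda\E\phi=b^j\partial_eg_j(t)/8$, so that $|\theta|\le1/8$. Since $1-a\le|\exp(-\ii\theta)-a|$,
\[
 |1-\E\exp(\ii\lambda\phi)|=|\exp(-\ii\theta)-\chi_j(t)|\ge\tfrac12|\exp(-\ii\theta)-a|\ge\tfrac12|\sin\theta|\ge\tfrac14|\theta| .
\]
The left side is at most $\E\min\{\lambda|\phi|,2\}\le2\sqrt{N_j^e(t)}$. Hence $N_j^e(t)\ge\theta^2/64$, as required.
\end{proof}

We also use two elementary estimates of a standard kind, and include their proofs.

\begin{lemma}\label{lem:tools}
(a) Let $S$ be the sum of $m$ independent copies of a real random variable $Y$. If $\E\min\{S^2,1\}\le1/16$, then $m\,\E\min\{Y^2,1\}\le128\,\E\min\{S^2,1\}$.

(b) Let $F:\Z^2\to\R$, and let $U,U'$ be independent and uniform in $B_j$. For $r\in\{1,2\}$,
\[
 \E|F(U)-F(U')|^r\le2^{r-1}b^{jr}\sum_e\E|\partial_eF(U)|^r .
\]
\end{lemma}

\begin{proof}
(a) Let $\psi_S$ and $\psi_Y$ be the characteristic functions. For $\lambda\in[0,1]$ we have $|1-\psi_S(\lambda)|\le\E\min\{|S|,2\}\le1/2$. So on this interval $\psi_S=\exp(-\alpha+\ii\beta)$, where $\alpha,\beta$ are continuous and vanish at $0$, with $0\le\alpha\le\ln2$ and $|\beta|\le\pi/6$. Since $\psi_Y^m=\psi_S$, continuity forces $\psi_Y=\exp((-\alpha+\ii\beta)/m)$. Therefore
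\[
 m(1-\operatorname{Re}\psi_Y)\le\alpha+\beta^2\le8\bigl[(1-\exp(-\alpha))+\exp(-\alpha)(1-\cos\beta)\bigr]=8(1-\operatorname{Re}\psi_S).
\]
Now integrate over $\lambda\in[0,1]$, and use $\frac18\min\{x^2,1\}\le1-\frac{\sin x}x\le2\min\{x^2,1\}$.

(b) Walk from $U$ to $U'$ along a row and then along a column. By H\"older's inequality, the $r$-th power of the absolute change of $F$ on the first leg is at most $b^{j(r-1)}$ times the sum of $|\partial_{e_1}F|^r$ over that row of $B_j$. The row is uniformly random, so this bound has expectation $b^{jr}\E|\partial_{e_1}F(U)|^r$. The second leg is symmetric, and combining the legs costs a factor $2^{r-1}$.
\end{proof}

Lemma~\ref{lem:trunc} says nothing when $g_j$ is flat, as it is when $A$ is a checkerboard. In that case a surplus is created at finer scales, and we show that it survives.

\begin{lemma}\label{lem:var}
Let $K=2^{12}b^2$. For all $j\ge0$ and $t$, we have $g_j(t)(1-g_j(t))\le KN_j(t)$.
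\end{lemma}

\begin{proof}
Write $V_j=g_j(1-g_j)$ and induct on $j$, starting from $V_0=0$. If $N_j(t)>1/16$, the claim is trivial. Otherwise let $U$ be uniform in $B_j$, and apply Lemma~\ref{lem:tools}(a) to $S=\phi_j^e(t)/2^j$ and $Y=\phi_{j-1}^e(t+U)/2^j$. Summing over $e$ gives
\[
 \E N_{j-1}(t+U)\le\frac{512}mN_j(t)\le\frac12N_j(t).
\]
By Lemma~\ref{lem:tools}(b) with $r=2$, followed by Lemma~\ref{lem:trunc},
\[
 \operatorname{Var}g_{j-1}(t+U)\le b^{2j}\sum_e\E(\partial_eg_{j-1}(t+U))^2\le K\,\E N_{j-1}(t+U).
\]
With the induction hypothesis, we conclude that
\[
 V_j(t)=\E V_{j-1}(t+U)+\operatorname{Var}g_{j-1}(t+U)\le2K\,\E N_{j-1}(t+U)\le KN_j(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:balanced}
Let $\gamma=(50K)^{-1/2}$ and $p_0=1/(400b)$. Suppose that $j\ge1$ and $g_{j+1}(t)\in[1/3,2/3]$. Then there are a direction $e$, a sign $\xi\in\{\pm1\}$, and a set $G\subset B_{j+1}$ of density at least $p_0$, such that
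\[
 \Pr[\xi\,\phi_j^e(t+u)\ge\gamma2^j]\ge\gamma^2/2\qquad\text{for all }u\in G.
\]
\end{lemma}

\begin{proof}
Let $G_0$ be the set of $u\in B_{j+1}$ with $g_j(t+u)\in[0.1,0.9]$, and let $p$ be its density. We first show that $p\ge1/(100b)$. We may assume that $p\le0.1$. The mean of $g_j(t+u)$ over $B_{j+1}$ lies in $[1/3,2/3]$. Hence each of the sets $\{u:g_j(t+u)<0.1\}$ and $\{u:g_j(t+u)>0.9\}$ has density at least $1/3-0.2>0.13$.

Let $F(u)$ be the point of $[0.2,0.8]$ nearest to $g_j(t+u)$. By~\eqref{eq:mean}, $|\partial_eF(u)|\le b^{-j}\mathbf1[u\in G_0]$ for $u\in B_{j+1}$. Lemma~\ref{lem:tools}(b) with $r=1$ now gives the claimed density:
\[
 0.02\le2\cdot0.13^2\cdot0.6\le\E|F(U)-F(U')|\le2bp .
\]

For $u\in G_0$, Lemma~\ref{lem:var} provides a direction $e$ with $N_j^e(t+u)\ge0.045/K\ge2\gamma^2$. Therefore $\Pr[|\phi_j^e(t+u)|\ge\gamma2^j]\ge\gamma^2$, and one of the two signs accounts for at least half of this probability. Take the most frequent of the four pairs $(e,\xi)$.
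\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $h$ be a large even integer and let $q=hm^h$, so that $h=\Theta(\log q)$. Take $h$ independent $h$-clusters, with anchors $(6ib^h,0)$ for $0\le i<h$. Each has its own uniformly random direction. All tokens lie in $[0,q]^2$. Give every token mass $1/q$, and let $\mu_1$ and $\nu$ be the red and the blue distribution. Then $W_1(\mu_1,\nu)\le1$.

Fix any rooted tree $T$ with leaf set $X$. We will show that
\begin{equation}\label{eq:goal}
 \Wt(\mu_1,\nu)\ge2ch
\end{equation}
with probability $1-o(1)$ over the instance and the tie-breaking. Here $c>0$ is an absolute constant, and the $o(1)$ does not depend on $T$. This suffices. Indeed, obtain $\mu_2$ from $\nu$ by moving one token by $\lceil chq\rceil e_1$, which keeps it in $X$. By~\eqref{eq:decoy}, its distance and its estimate lie in $[ch,2ch)$, so Flowtree returns $\mu_2$ whenever~\eqref{eq:goal} holds. The distribution of the instance does not depend on $T$. So for a random $T$, averaging yields a fixed instance with the required property.

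\medskip\noindent\textbf{Balanced cuts.}
Let $h/2\le j<h$, and let $t$ be a possible anchor of a $(j+1)$-cluster. Let $\kappa$ be the law of the location of a given red token of a cluster with this anchor. Its atoms are at most $b^{-2}$. Take a lowest node $v$ of $T$ with $\kappa(v)>2/3$. It is not a leaf, and each of its children has measure at most $2/3$.

Some union $A$ of children of $v$ has $\kappa(A)\in[1/3,2/3]$. To find it, take one child of measure at least $1/3$ if there is one, and otherwise add children until the measure reaches $1/3$. The node $v$ and the set $A$ depend only on $T$, $j$ and $t$. For this set, $g_{j+1}(t)=\kappa(A)$.

\medskip\noindent\textbf{Many clusters are good.}
Call a $j$-cluster \emph{isolated} if its anchor is at $\ell_\infty$ distance at least $3b^j$ from the anchor of every other $j$-cluster. Its tokens are then at distance at least $b^j$ from all other tokens. Call a $(j+1)$-cluster \emph{good} if its first two subclusters $C,C'$ are isolated, and their surpluses in the above set $A$ have the same sign and magnitude at least $\gamma2^j$.

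Condition on the anchors of a $(j+1)$-cluster and of the clusters that contain it. Take $e,\xi,G$ from Lemma~\ref{lem:balanced}. The direction of the cluster equals $e$ with probability $1/2$. The offsets of $C$ and $C'$ both lie in $G$, and are at $\ell_\infty$ distance at least $3b^j$, with probability at least $p_0(p_0-36/b^2)\ge p_0^2/2$. Given these events, both surpluses satisfy $\xi\phi\ge\gamma2^j$ with probability at least $\gamma^4/4$.

Now condition also on $C$ and $C'$. For $i\ge1$, there are at most $m^i$ other $j$-clusters whose smallest common cluster with $C$ has level $j+i$. The anchor of each includes an offset that is uniform in $B_{j+i}$ and independent of the conditioning. So it is within distance less than $3b^j$ of a given point with probability at most $36b^{-2i}$. The other $h$-clusters are too far away to matter. Thus $C$ or $C'$ fails to be isolated with probability at most
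\[
 2\sum_{i\ge1}36\,m^ib^{-2i}=72\sum_{i\ge1}(2/b)^i<\tfrac12 .
\]
Each $(j+1)$-cluster is therefore good with probability at least $c_1=p_0^2\gamma^4/32$.

For each $h$-cluster, take the fraction of its $(j+1)$-clusters that are good, and average over $h/2\le j<h$. These $h$ variables are independent, lie in $[0,1]$, and have mean at least $c_1$. By Hoeffding's inequality, their average is at least $c_1/2$ with probability $1-o(1)$. There are $q/m^{j+1}$ clusters of level $j+1$ in all. If $n_j$ of them are good, this event reads
\begin{equation}\label{eq:good}
 \sum_{j=h/2}^{h-1}n_jm^j\ge\frac{c_1hq}{4m}.
\end{equation}

\medskip\noindent\textbf{Good clusters are expensive.}
Fix an instance that satisfies~\eqref{eq:good}, and a good $(j+1)$-cluster with its $v,A,C,C'$. Say that a token of $C$ or $C'$ \emph{escapes} if it is matched outside its own $j$-cluster. By symmetry, suppose that both surpluses are red. Put $r=\lceil\gamma2^j\rceil$.

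Condition on all the matching decisions inside the subtrees that form $A$. Each of $C,C'$ has at least $r$ red tokens in $A$ that these decisions do not match within their own cluster. Choose $r$ such tokens from each, and pair those of $C$ with those of $C'$. Each chosen token has either escaped already or reaches $v$ unmatched.

Consider a pair whose two tokens both reach $v$ unmatched. From then on, random tie-breaking treats them symmetrically. So exchanging their eventual partners preserves the law of the matching. If neither token escapes before the exchange, then both escape after it. Perform each of these exchanges independently with probability $1/2$. This shows that the number of pairs with an escaping token stochastically dominates $\mathrm{Bin}(r,1/2)$.

Hence at least $r/4$ tokens escape, except with probability $\exp(-r/8)$. There are at most $q$ good clusters, and $q\exp(-\gamma2^{h/2}/8)=o(1)$. So with probability $1-o(1)$, this holds for all of them.

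Charge $b^j$ to every token that escapes from an isolated $j$-cluster. A token matched at distance $\ell$ is charged only at levels with $b^j\le\ell$, so its total charge is at most $2\ell$. Every matched pair has two tokens. By~\eqref{eq:good},
\[
 4q\,\Wt(\mu_1,\nu)\ge\sum_jn_j\cdot\frac{\gamma2^j}4\cdot b^j=\frac\gamma4\sum_jn_jm^j\ge\frac{\gamma c_1hq}{16m}.
\]
This is~\eqref{eq:goal} with $c=\gamma c_1/(128m)$. All lower bounds on distances were in $\ell_\infty$, and all exact displacements were parallel to an axis. The proof therefore covers both the $\ell_1$ and the Euclidean distance.
\end{proof}

\end{document}
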